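# SYMMETRIC STATISTICS, POISSON THINNING, AND THE NECESSITY OF ASYMPTOTIC NORMALITY FOR EFRON'S BOOTSTRAP

Claude

*Autonomous unpublished manuscript*

Let $T_n$ be an arbitrary real statistic of $n$ independent and identically distributed observations, and let $T_n^*$ be its value on Efron's bootstrap sample. We prove that if the conditional distribution of $T_n^*-T_n$ consistently estimates the distribution of $T_n-\theta_n$ for some constants $\theta_n$, then $T_n$ is asymptotically normal, possibly degenerate. No smoothness, moments or rate of convergence are assumed. The result extends to every resampling scheme which uses only a randomly chosen fraction $p\in(0,1)$ of the observations. When the resampling distribution has a nonrandom limit with all exponential moments, we also prove a convolution theorem. It implies that, whenever Efron's bootstrap reproduces a nondegenerate limit law, a sum of independent terms carries at least the share $4-e-2/e$ of the limiting variance. This constant is sharp. The proofs use a sample of Poisson size, on which resampling becomes a smoothing operator.

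*Key words and phrases.* Bootstrap, symmetric statistic, Poisson point process, jackknife, convolution theorem, second order Poincaré inequality.

## 1. Outline of results.

**1.1** Consider independent observations $X_1,X_2,\dots$ with a common distribution $\nu$ on a measurable space, and a real measurable statistic $T_n=T_n(X_1,\dots,X_n)$. The space and $\nu$ may depend on $n$. Any norming factor is included in $T_n$.

Let $0<p<1$. We call $T_n^*$ a *resampled statistic with fraction $p$* if it is produced in three steps.

1.1.A An integer $m\le n$ is drawn independently of the observations, and $m/n\to p$ in probability.

1.1.B From $X_1,\dots,X_n$, a sample of size $m$ is drawn at random without replacement.

1.1.C The value $T_n^*$ is computed from this sample by a measurable rule, which may be randomized and may depend on $n$.

The main example is Efron's bootstrap [10], where $T_n^*$ is the value of $T_n$ on $n$ draws with replacement. Here $m$ is the number of distinct indices drawn, the pattern of repetitions is the randomization in 1.1.C, and $p=1-e^{-1}$. Other examples are the bootstrap with Poisson weights, the bootstrap with $[cn]$ draws, and the jackknife which deletes a fixed proportion of the data.

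We write $P^*$ for conditional probability given $X_1,\dots,X_n$. Point masses are counted among the normal distributions.

For a symmetric function $h$ of $k$ variables, let $\sigma_k^n(h)$ be the sum of its values over all $k$-element subsets of the first $n$ observations. The function is *canonical* if its $\nu$-integral in each variable vanishes. A square integrable symmetric statistic is the orthogonal sum of its mean and its Hoeffding components $\sigma_k^n(h_k)$, $k\ge1$, with canonical $h_k$; see [9].

**1.2** Dynkin and Mandelbaum [9] found the limit distributions of symmetric statistics of infinite order with fixed kernels. These limits are Wiener functionals, which depend on $\nu$ and are usually not normal. To use such a limit a statistician has to estimate it. We ask which limits, of these or of any other statistics, can be estimated by resampling.

For the sample mean, the necessity of asymptotic normality was established by Giné and Zinn [14]; see also [3] and [18]. Mammen [22] proved it for linear statistics in triangular arrays. Fang and Santos [13], following Dümbgen [8], proved it for Hadamard directionally differentiable functions of an asymptotically Gaussian estimator. A second order version is in [7]. Beran [4] related the success of the bootstrap in locally asymptotically normal models to Hájek's convolution theorem [17].

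Outside these classes, failure has been shown one statistic at a time. Examples are the sample maximum [5], the maximum score estimator [2], the Grenander estimator [23] and matching estimators [1]. The last example shows that asymptotic normality is not sufficient. We know of no earlier proof of its necessity without a structural assumption on the statistic.

**1.3** Our principal result needs no such assumption.

**THEOREM 1.** *Let $T_n^*$ be a resampled statistic with fraction $p$, and let $\kappa>0$ and $\theta_n$ be constants.*

(a) *Suppose that*

$$\sup_z\big|P^*\{\kappa(T_n^*-T_n)\le z\}-P\{T_n-\theta_n\le z\}\big|\to0\quad\text{in probability}.\tag{1.1}$$

*Then there are normal distribution functions $\Phi_n$ such that $\sup_z|P\{T_n\le z\}-\Phi_n(z)|\to0$.*

(b) *Suppose that $T_n-\theta_n$ converges in distribution, and that the conditional distribution of $\kappa(T_n^*-T_n)$ converges weakly, in probability, to the same limit. Then this limit is normal.*

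For Efron's bootstrap one takes $\kappa=1$. Part (a) presupposes neither a norming sequence nor a limit. Part (b) extends to vector statistics by applying it to linear functionals.

Theorem 1 is the combination of two results. The first says that concentration of the resampling distribution forces tails of Poisson type on the true distribution.

**THEOREM 2.** *Let $T_n^*$ have fraction $p$, and put $\alpha=(1-p)^2/4$. Suppose that, for some $a>0$,*

$$P^*\{|T_n^*-T_n|>a\}\le\alpha\quad\text{with probability tending to }1.\tag{1.2}$$

*If $\mu_n$ is a median of $T_n$, then*

$$\limsup_n P\{|T_n-\mu_n|\ge au\}\le Cu^{-u/C},\qquad u\ge1,\tag{1.3}$$

*where $C$ depends only on $p$. In particular, $T_n-\mu_n$ is tight and its limit laws have all exponential moments.*

The second says that a nonrandom resampling limit with light tails forces normality.

**THEOREM 3.** *Let $T_n^*$ have fraction $p$. Suppose that the conditional distribution of $T_n^*-T_n$ converges weakly, in probability, to a nonrandom law $L$, and that $\int e^{tz}L(dz)<\infty$ for all real $t$. Then there are constants $c_n$ and canonical functions $h_{n,k}$ such that*

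$$T_n=c_n+S_n+o_P(1),\qquad S_n=\sum_{k=1}^n\sigma_k^n(h_{n,k}),\tag{1.4}$$

*and the variances $v_{n,k}=E\sigma_k^n(h_{n,k})^2$ satisfy $\sup_n\sum_kkv_{n,k}<\infty$. Along any subsequence on which $v_{n,k}\to v_k$ for every $k$, the following hold.*

(a) *The components $\sigma_k^n(h_{n,k})$ converge jointly to independent $N(0,v_k)$ variables, and $T_n-c_n$ converges to $N(0,V)$, where $V=\sum_kv_k$.*

(b) *The sum*

$$V^*=\sum_{k\ge1}(p^{-k}-1)v_k\tag{1.5}$$

*is finite, and $L$ is the convolution of $N(0,V^*)$ with a probability distribution.*

The variables $S_n^2$ are uniformly integrable, because $S_n$ converges along subsequences together with its second moment. Hence any other mean zero symmetric statistics $S_n'$ with uniformly integrable squares and $T_n=c_n'+S_n'+o_P(1)$ satisfy $E(S_n-S_n')^2\to0$. In this sense the components in (1.4) are determined by $T_n$.

Normality is obtained from a criterion in terms of jackknife differences. Let $F$ be a symmetric function defined on samples $\xi$ of all finite sizes. For a set $I$ of members of $\xi$, put

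$$D_IF(\xi)=\sum_{J\subset I}(-1)^{|J|}F(\xi\setminus J),\qquad |D^kF|^2=\sum_{|I|=k}(D_IF)^2 .$$

We write $DF$ for the vector $(D_iF)$. Let $\|D^2F\|$ be the operator norm of the matrix with entries $D_{ij}F$ off the diagonal and zeros on it, and set

$$\rho(F)=\max_i|D_iF|+\|D^2F\|.$$

A *Poisson sample* is an i.i.d. sample of independent Poisson size. We call a sequence $F_n$ of square integrable functions of Poisson samples *flat* if

$$\sup_nE\big(|DF_n|^4+|D^2F_n|^4\big)<\infty,\qquad E\rho(F_n)^4\to0.$$

**LEMMA 1.** *If $F_n$ is flat, then for every real $t$*

$$E\exp\{\mathrm it(F_n-EF_n)\}-\exp\{-\tfrac12t^2\operatorname{Var}F_n\}\to0.\tag{1.6}$$

The idea of the proof of Theorem 3 is as follows. The conditional expectation of $e^{tT_n^*}$ is approximately a constant times $e^{tT_n}$. It is also the average of a positive function over random subsamples. The logarithm of any such average has first differences, and a matrix of second differences, which are essentially bounded below by a constant not depending on $t$. Dividing by $t$ and letting $t\to\pm\infty$ gives flatness. We make this rigorous in subsections 2.3–2.5.

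**1.4** Theorem 3 also measures how far from linear the statistic can be. The next three statements are proved in subsection 2.8.

1.4.A *Suppose that Efron's bootstrap satisfies the hypothesis of Theorem 1(b) with $\kappa=1$ and a limit of variance $V>0$. Then*

$$\liminf_n v_{n,1}\ge(4-e-2/e)\,V=0.5459\ldots V .$$

For the jackknife histogram studied by Wu [24], we get a necessary and sufficient condition. Let $\sum^*$ denote summation over the sample drawn in 1.1.B.

1.4.B *Let $m$ be nonrandom and $\kappa^2=p/(1-p)$. The hypothesis of Theorem 1(b) holds with a nondegenerate limit of mean zero if and only if*

$$T_n-\theta_n=\sum_{i=1}^nh_n(X_i)+o_P(1),\qquad T_n^*-\theta_n=p^{-1}{\sum}^*h_n(X_i)+o_P(1),$$

*where $Eh_n(X_1)=0$, $nEh_n(X_1)^2\to V\in(0,\infty)$, and Lindeberg's condition is satisfied.*

For the statistics of [9], even a normally distributed limit is not enough. The limit has to be a single Wiener integral plus a constant.

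1.4.C *Let $\nu$ be fixed and $T_n=\sum_kn^{-k/2}\sigma_k^n(h_k)+o_P(1)$, with fixed canonical $h_k$ such that $\sum_kEh_k^2/k!<\infty$. If the hypothesis of Theorem 1(b) holds, then $h_k=0$ almost everywhere for all $k\ge2$.*

**1.5** Two examples in the Appendix show that Theorem 3 is sharp. In subsection 0.2 we realize, for Efron's bootstrap, every finite sequence $v_1,\dots,v_K\ge0$ with $L=N(0,V^*)$. Thus neither (1.5) nor the constant in 1.4.A can be improved, and consistency of Efron's bootstrap does not imply asymptotic linearity. In subsection 0.3 we show that exponential moments of $L$ for small $|t|$ only would not suffice.

The theorems concern the difference $T_n^*-T_n$. They make no assertion about studentized differences, or about other roots such as the Kolmogorov–Smirnov distance. They do not cover the parametric, smoothed or Bayesian bootstrap, which use all the observations, or rescaled subsamples of size $o(n)$.

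**1.6** The passage between fixed and Poisson sample size by means of Hoeffding components is taken from [9]. Lemma 1 is a second order Poincaré inequality of the kind introduced by Chatterjee [6] for Gaussian variables. Its proof uses Mehler's formula as in Last, Peccati and Schulte [20], but we need a version with deleted points and with the operator norm. Inequality (2.8) below is a discrete relative of the lower bound for the Hessian of the logarithm of a Gaussian average, used for instance in [12]. The example in 0.3 rests on the alternating estimator of Good and Toulmin [15].

## 2. Proofs.

The index $n$ is omitted where possible. All arguments remain valid along subsequences.

**2.1** We recall some facts about a Poisson sample $\eta$ of size $N$. A square integrable $F=F(\eta)$ has an orthogonal chaos expansion $F=\sum_{j\ge0}F^{(j)}$. For square integrable canonical $h$, the variable $\sigma_j^N(h)$ lies in the $j$th chaos. We have

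$$E|D^kF|^2=\sum_j\binom jkE(F^{(j)})^2,\qquad\text{and so}\qquad\operatorname{Var}F\le E|DF|^2.\tag{2.1}$$

The *$s$-thinning* of a sample retains each member independently with probability $s$. Put $P_sF(\xi)=EF(\xi'\cup\eta'')$, where $\xi'$ is the $s$-thinning of $\xi$ and $\eta''$ is an independent Poisson sample with $1-s$ times the intensity of $\eta$. Mehler's formula states that $P_sF=\sum_js^jF^{(j)}$. For these facts see [20] and [21, Chapters 18–20].

Let $\omega(z)=e^z-1-z$ and $\operatorname{Ent}Y=EY\log Y-EY\log EY$. Wu's inequality [25] states that, for bounded $F$,

$$\operatorname{Ent}e^F\le E\Big[e^F\sum_i\omega(-D_iF)\Big].\tag{2.2}$$

The references write (2.1) and (2.2) with added points. Mecke's formula [21, Chapter 4] converts them to the forms above.

We call a sequence of functions *tame* if $|F|,|DF|,|D^2F|,|D^3F|$ are bounded uniformly in $n$ and $\xi$.

2.1.A *Sums, products and smooth functions of tame sequences are tame. The new bounds depend only on the old bounds and on the smooth function.*

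This is checked in subsection 0.1.

2.1.B *If $F$ is tame and $F(\eta)\to0$ in probability, then $E|DF|^2+E|D^2F|^2\to0$.*

Indeed, split the series (2.1) at $j=l\ge3$. For $k=1,2$ this gives $E|D^kF|^2\le l^2EF^2+Cl^{-1}E|D^3F|^2$. Let first $n$ and then $l$ tend to infinity.

**2.2** We prove Lemma 1. From the definition of $P_s$,

$$D_IP_sF(\xi)=E\big[1_{\{I\subset\xi'\}}D_IF(\xi'\cup\eta'')\big].$$

Passing to a subvector or a principal submatrix increases none of our norms. By Jensen's inequality, therefore, $P_s$ does not increase the $L^4$ norms of $|DF|$, $|D^2F|$ and $\rho(F)$. In particular, $G=P_sF$ is flat if $F$ is.

Put $\Gamma_s=\sum_iD_iF\,D_iG$. Since $D_iF(\xi\setminus j)=D_iF(\xi)-D_{ij}F(\xi)$,

$$D_j\Gamma_s=D_jF\,D_jG+\sum_{i\ne j}\big(D_{ij}F\,D_iG+D_iF\,D_{ij}G-D_{ij}F\,D_{ij}G\big).$$

The length of a row of a matrix is at most the operator norm. Hence

$$|D\Gamma_s|\le\rho(F)|DG|+\rho(G)|DF|+\sqrt2\,\rho(F)|D^2G|,$$

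and (2.1) gives $\operatorname{Var}\Gamma_s\to0$ for every $s$. By (2.1) and Mehler's formula,

$$E|DP_sF|^2\le s^2E|DF|^2,$$

so $E|\Gamma_s|\le sE|DF|^2$. Dominated convergence yields

$$\int_0^1E|\Gamma_s-E\Gamma_s|\,\frac{ds}s\to0.\tag{2.3}$$

Polarizing (2.1), we obtain

$$\operatorname{Cov}(U,F)=\int_0^1E\sum_iD_iU\,D_iP_sF\,\frac{ds}s\tag{2.4}$$

whenever $U$ and $|DU|$ are square integrable. In particular, $\int_0^1E\Gamma_s\,ds/s=\operatorname{Var}F$.

Assume $EF=0$ and let $\gamma(t)=Ee^{\mathrm itF}$. Apply (2.4) to $U=e^{\mathrm itF}$, for which

$$|D_jU-\mathrm itUD_jF|\le t^2\rho(F)|D_jF|.$$

This remainder contributes at most $t^2\big(E[\rho(F)^2|DF|^2]\,E|DF|^2\big)^{1/2}\to0$. By (2.3),

$$\gamma'(t)=-t\operatorname{Var}(F)\,\gamma(t)+o(1)$$

uniformly on bounded intervals. Since $\operatorname{Var}F$ is bounded, (1.6) follows. Lemma 1 is proved.

Call a sequence *nearly flat* if it can be approximated in $L^2$, uniformly in $n$, by flat sequences. Nearly flat sequences form a linear space and satisfy (1.6). Thus finitely many of them are, after centering, asymptotically jointly normal with their own covariances. We need two further properties.

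2.2.A *If $F$ is flat, then $F^{(k)}$ is nearly flat for every $k\ge1$.*

By Weierstrass' theorem there is a polynomial $Q$ with $|Q(2^{-j})-1_{\{j=k\}}|\le\varepsilon$ for all $j\ge1$. Then $Q(P_{1/2})(F-EF)$ is flat and lies within $\varepsilon(\operatorname{Var}F)^{1/2}$ of $F^{(k)}$.

2.2.B *Let $\eta',\eta'',\eta'''$ be independent Poisson samples, regarded as one Poisson sample with three marks, and let $\eta=\eta'\cup\eta''$. If $F(\eta)$ is nearly flat, then $F(\eta)$ and $E[F(\eta)\mid\eta']$ are nearly flat as functions of the marked sample.*

For flat $F$ this follows from Jensen's inequality, exactly as for $P_s$. The general case follows by approximation.

**2.3** We now express resampling in terms of a Poisson sample. Let

$$\xi_n=\{X_1,\dots,X_n\},\qquad\eta=\{X_1,\dots,X_N\},$$

where $N$ is an independent Poisson variable with mean $n$.

For any finite sample $\xi$, let $B(\xi)$ be the distribution of the result of 1.1.A–C when the $m$ observations are drawn from $\xi$. The law of $m$ and the rule 1.1.C are those of the $n$th scheme, whatever the size of $\xi$. If $m>|\xi|$, the result is set to zero. Thus $B(\xi_n)$ is the conditional distribution of $T^*$.

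Fix $r\in(p,1)$, put $q=1-r$, and define

$$M(\xi)=EB(\xi'),$$

where $\xi'$ is the $r$-thinning of $\xi$. We write $M(\xi)\varphi$ for the integral of $\varphi$ with respect to $M(\xi)$. We claim that

$$\sup_{|\varphi|\le1}E\big|M(\xi)\varphi-B(\xi_n)\varphi\big|\to0\qquad\text{for }\xi=\xi_n\text{ and for }\xi=\eta.\tag{2.5}$$

Given that $|\xi'|\ge m$, a random sample of size $m$ from $\xi'$ is a random sample of size $m$ from $\xi$. For both choices of $\xi$ this event has probability tending to 1. So it remains to compare $B(\eta)\varphi$ with $B(\xi_n)\varphi$.

Fix $m$. Let $g$ be the conditional expectation of $\varphi(T^*)$ given the unordered sample drawn in 1.1.B. Let $U_l$ be the average of $g$ over all $m$-element subsets of the first $l$ observations. The Hoeffding components of $g$ have variances $w_k$ with $\sum_kw_k\le1$. For $m\le l\le l'$, orthogonality gives

$$E(U_l-U_{l'})^2=\sum_{k=1}^mw_k\frac{\binom mk}{\binom lk}\Bigg(1-\frac{\binom lk}{\binom{l'}k}\Bigg)\le\frac{l'-l}{l'-m+1}\,\sup_kk(m/l)^k .$$

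Take $l=n\wedge N$ and $l'=n\vee N$. With probability tending to 1 we have $m\le rl$ and $l'-l\le n^{2/3}$. This proves (2.5).

Thinning gives three exact inequalities. First, all members of a set $J$ are discarded with probability $q^{|J|}$. Hence, as measures,

$$M(\xi)\ge q^{|J|}M(\xi\setminus J).\tag{2.6}$$

Next, for bounded $\varphi$ put $u(\xi)=M(\xi)\varphi$ and $Y=B(\xi')\varphi$, and let

$$\zeta_i=1-q^{-1}1_{\{i\notin\xi'\}}.$$

For fixed $\xi$ the $\zeta_i$ are independent, with mean 0, variance $r/q$, and $|\zeta_i|\le1/q$. Since $u(\xi\setminus J)=E[Y\prod_{j\in J}(1-\zeta_j)]$, we have

$$D_Iu(\xi)=E\Big[Y\prod_{i\in I}\zeta_i\Big].$$

By Bessel's inequality,

$$|D^ku|^2\le(r/q)^k\sup\varphi^2.\tag{2.7}$$

Thus $u$ is tame.

Finally, let $\varphi\ge0$ and $u(\xi)>0$, and let $y$ be a unit vector. Write $D^2u[y]=\sum_{i\ne j}y_iy_jD_{ij}u$. The Cauchy–Schwarz inequality gives

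$$D^2u[y]=E\Big[Y\Big(\sum_iy_i\zeta_i\Big)^2\Big]-E\Big[Y\sum_iy_i^2\zeta_i^2\Big]\ge\frac{(y\cdot Du)^2}u-\frac u{q^2}.\tag{2.8}$$

**2.4** To prove Theorem 2, we replace $T$ by a trimmed mean of the distribution $M$.

Choose $r$, depending only on $p$, so that $q^2/3>\alpha$. Fix a smooth nondecreasing $\chi$ which equals 0 on $(-\infty,1/3]$ and 1 on $[2/3,\infty)$. For a probability distribution $\pi$ on the line, put

$$\tau_R(\pi)=-R+\int_{-R}^R\chi\big(\pi(c,\infty)\big)\,dc,\qquad\tau(\pi)=\lim_{R\to\infty}\tau_R(\pi).$$

Both functionals are weakly continuous, and $\tau$ commutes with shifts. Let $[x]_R$ be the point of $[-R,R]$ nearest to $x$. The following properties are immediate from the definition.

2.4.A *We have $|\tau_R|\le R$. If $\pi[-R,R]\ge2/3$, then $\tau_R(\pi)=\tau(\pi)$. If $\pi[x-a,x+a]\ge2/3$, then $|\tau_R(\pi)-[x]_R|\le a$.*

Define $F_R(\xi)=\tau_R(M(\xi))$, and let $u_c(\xi)$ be the mass of $(c,\infty)$ under $M(\xi)$. By (2.7) and 2.1.A, the functions $\chi(u_c)$ are tame, uniformly in $c$. Hence $F_R$ is tame for each $R$, and

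$$|D\chi(u_c)|+|D^2\chi(u_c)|\le C_0,$$

with $C_0>0$ depending only on $p$.

Suppose that $u_c(\xi)\le q^2/3$. By (2.6), $u_c(\xi\setminus J)\le1/3$ for $|J|\le2$, so the first and second differences of $\chi(u_c)$ vanish at $\xi$. The same is true if $u_c(\xi)\ge1-q^2/3$. Therefore $|DF_R|+|D^2F_R|$ is at most $C_0$ times the length of the set

$$\{c\in[-R,R]:\ q^2/3<u_c(\xi)<1-q^2/3\}.$$

On the event in (1.2), a point $c$ of this set either lies in $[T-a,T+a]$ or satisfies

$$|u_c(\xi)-B(\xi_n)(c,\infty)|\ge q^2/3-\alpha.$$

By (2.5) and Fubini's theorem, the integral of the left side over $[-R,R]$ tends to zero in probability. Put $b=2aC_0$. Using also 2.4.A, we get for $\xi=\xi_n$ and for $\xi=\eta$

$$|DF_R|+|D^2F_R|\le b+o_P(1),\qquad|F_R-[T]_R|\le a+o_P(1).\tag{2.9}$$

The constant $b$ does not depend on $R$.

Subtract $\mu_n$ from $T$ and $T^*$, so that $T$ has median zero. Fix $u\ge1$ and $R>au$. Take a subsequence along which the upper limit in (1.3) is attained and $F_R(\eta)$ converges in distribution to a variable $Z$.

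The function $\omega(z)/z^2$ is increasing, so $\sum_i\omega(-tD_iF_R)\le\omega(|t||DF_R|)$. By (2.2), (2.9) and bounded convergence,

$$\operatorname{Ent}e^{tZ}\le\omega(b|t|)\,Ee^{tZ}.$$

Now we use Herbst's argument. For $t>0$ the last inequality says that the derivative of $t^{-1}\log Ee^{tZ}$ is at most $\omega(bt)/t^2$. Integrating, and treating $-Z$ in the same way, we obtain

$$\log Ee^{t(Z-EZ)}\le\omega(b|t|)\qquad\text{for all real }t.$$

In particular, $\operatorname{Var}Z\le b^2$. By (2.9), both $P\{Z\le a\}$ and $P\{Z\ge-a\}$ are at least $1/2$. Hence $|EZ|\le a+2b$. For every $t\ge0$,

$$\limsup_nP\{|T|\ge au\}\le P\{|Z|\ge au-a\}\le2\exp\{\omega(bt)-t(au-2a-2b)\}.$$

The choice $bt=\log u$ gives (1.3).

**2.5** Assume the hypothesis of Theorem 3. We show that $T$ is close to a flat sequence.

By shifting $T^*$ we may assume $\tau(L)=0$. Choose $a$ with $L(-a,a)>1-\alpha$. Then (1.2) holds, and hence so does (2.9). After a common shift of $T$ and $T^*$, Theorem 2 shows that $T$ is tight.

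Let $L_x$ be the shift of $L$ by $x$. For a bounded Lipschitz function $\varphi$, put $\psi(x)=L_x\varphi$. The hypothesis and (2.5) give

$$M(\xi)\varphi=\psi(T)+o_P(1),\qquad\xi=\xi_n\text{ or }\eta.\tag{2.10}$$

Countably many such $\varphi$ determine the weak topology, and the laws $L_x$ with $x$ in a compact interval form a compact set. Since $T$ is tight, the values of any weakly continuous functional at $M(\xi)$ and at $L_T$ differ by $o_P(1)$. In particular,

$$F(\xi):=\tau(M(\xi))=T+o_P(1).$$

Let $\Omega_R$ be the event that $M(\eta)[-R,R]\ge1-q^2/3$. By (2.10) and tightness,

$$\lim_{R\to\infty}\liminf_nP(\Omega_R)=1.$$

By (2.6) and 2.4.A, on $\Omega_R$ we have

$$F(\eta\setminus J)=F_{R'}(\eta\setminus J)\in[-R,R]\qquad\text{for }|J|\le2,\ R'\ge R.\tag{2.11}$$

The approximation (2.10) holds only in probability, while there are about $n^2/2$ samples $\eta\setminus J$ with $|J|\le2$. The next statement controls all of them at once.

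2.5.A *Let $\varphi$ be smooth with compact support, and let $W(\xi)=M(\xi)\varphi-\psi(F(\xi))$. Then $|W|+|DW|+|D^2W|\to0$ in probability at $\xi=\eta$.*

Fix $R$ and put $R'=R+1+2a$. Let $\lambda$ be smooth, with $0\le\lambda\le1$, equal to 1 on $[-R,R]$ and to 0 outside $[-R-1,R+1]$. The sequence

$$\widetilde W=\lambda(F_{R'})\big(M\varphi-\psi(F_{R'})\big)$$

is tame. Put $T'=\tau_{R'}(L_T)$. Then

$$\widetilde W(\eta)=\lambda(T')\big(\psi(T)-\psi(T')\big)+o_P(1).$$

By 2.4.A, if $|T|\le R'-a$ then $T'=T$, and otherwise $|T'|>R+1$. In both cases the first term on the right is zero. So 2.1.B applies to $\widetilde W$. On $\Omega_R$, by (2.11), $W$ and $\widetilde W$ agree at all $\eta\setminus J$ with $|J|\le2$. Letting $R\to\infty$ proves 2.5.A.

2.5.B *At $\xi=\eta$, we have $\rho(F)\to0$ in probability.*

Fix $R$ and a real $t$ with $|t|>1$. Take $\varphi(z)=e^{tz}\lambda(z/l)$. As $l\to\infty$, the function

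$$e^{-tx}\psi(x)=\int e^{tz}\lambda\big((x+z)/l\big)\,L(dz)$$

tends to the positive constant $\int e^{tz}L(dz)$, and its first two derivatives tend to zero, uniformly on $[-R,R]$. This is the only use of the exponential moments of $L$. Fix $l$ so large that $\psi>0$ and $\beta=\log\psi$ satisfies

$$|\beta'-t|\le1,\qquad|\beta''|\le1\qquad\text{on }[-R,R].\tag{2.12}$$

We work on $\Omega_R$ and put $u=M\varphi$. By 2.5.A, $u(\eta\setminus J)=\psi(F(\eta\setminus J))+o_P(1)$ uniformly in $|J|\le2$. Hence (2.6) gives

$$\max_{|J|\le2}\big[\beta(F(\eta\setminus J))-\beta(F(\eta))\big]\le2\log(1/q)+o_P(1).$$

Use this for $t$ and for $-t$. By (2.12),

$$\Delta:=\max_{|J|\le2}|F(\eta\setminus J)-F(\eta)|\le\frac{2\log(1/q)}{|t|-1}+o_P(1).$$

Since $t$ and $R$ are arbitrary, $\Delta\to0$ in probability.

It remains to treat $\|D^2F\|$. For $i\ne j$, let

$$f(s,s')=F-sD_iF-s'D_jF+ss'D_{ij}F,\qquad0\le s,s'\le1.$$

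This function interpolates the four values $F(\eta\setminus J)$, $J\subset\{i,j\}$, so $|f-F|\le\Delta$. We have

$$D_{ij}\psi(F)=\int_0^1\!\!\int_0^1\big[\psi'(f)D_{ij}F+\psi''(f)(D_iF-s'D_{ij}F)(D_jF-sD_{ij}F)\big]\,ds\,ds'.$$

Since $|D_iF|\le\Delta$ and $|D_{ij}F|\le3\Delta$,

$$D_{ij}\psi(F)=\psi'(F)D_{ij}F+\psi''(F)D_iF\,D_jF+O\big(\Delta(|D_{ij}F|+|D_iF\,D_jF|)\big).$$

Similarly, $D_i\psi(F)=\psi'(F)D_iF+O(\Delta|D_iF|)$. By (2.9) and (2.11), the sums of squares of these remainders tend to zero in probability. The missing diagonal terms contribute $O(\Delta^2)$ to a quadratic form in a unit vector. Together with 2.5.A this shows that, uniformly over unit vectors $y$,

$$y\cdot Du=\psi'(F)\,y\cdot DF+o_P(1),$$

$$D^2u[y]=\psi'(F)D^2F[y]+\psi''(F)(y\cdot DF)^2+o_P(1).$$

Substitute these expressions in (2.8) and divide by $\psi(F)$. We get

$$\beta'(F)\,D^2F[y]\ge-q^{-2}-\beta''(F)(y\cdot DF)^2-o_P(1)\ge-q^{-2}-b^2-o_P(1).$$

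Using again both $t$ and $-t$, we obtain on $\Omega_R$

$$\|D^2F\|\le\frac{q^{-2}+b^2}{|t|-1}+o_P(1).$$

This proves 2.5.B.

For fixed $R$ the sequence $F_R$ is tame, and $\rho(F_R)\le\sqrt2(|DF_R|+|D^2F_R|)$. From (2.9), (2.11), 2.5.B and (2.5) we therefore have

$$\limsup_nE\big(|DF_R|+|D^2F_R|\big)^4\le b^4\qquad\text{at }\eta\text{ and at }\xi_n,$$

$$\limsup_nE\rho(F_R)^4\le4b^4\limsup_nP(\Omega_R^c)\qquad\text{at }\eta,$$

$$E\big(F_R(\eta)-F_R(\xi_n)\big)^2\to0.$$

Let $R_n\to\infty$ slowly enough and put $G=F_{R_n}$. We arrive at the following conclusion.

2.5.C *The sequence $G(\eta)$ is flat and $G(\eta)=T+o_P(1)$. Moreover, $E(G(\eta)-G(\xi_n))^2\to0$, and $E|DG(\xi_n)|^2$ is bounded.*

**2.6** We complete the proof of Theorem 3. Put $S_n=G(\xi_n)-EG(\xi_n)$, and let $\sigma_k^n(h_{n,k})$ be its Hoeffding components. Then (1.4) holds by 2.5.C. Since $G(\xi_n\setminus i)$ does not depend on $X_i$, we have, as in [11],

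$$\sum_kkv_{n,k}=\sum_{i=1}^nE\operatorname{Var}(S_n\mid X_j,\ j\ne i)\le E|DG(\xi_n)|^2\le C.$$

For canonical $h$ of a fixed order $k$, the covariance formula (2.12) of [9] gives

$$E\big(\sigma_k^N(h)-\sigma_k^n(h)\big)^2=E\left|\binom Nk-\binom nk\right|\,Eh^2=o(1)\,E\sigma_k^n(h)^2,$$

uniformly in $h$. Consequently, for every $K$,

$$\limsup_nE\Big(G(\eta)-EG(\eta)-\sum_{k=1}^K\sigma_k^N(h_{n,k})\Big)^2\le C/K.$$

Project on the $k$th chaos and let $K\to\infty$. We find that

$$G^{(k)}-\sigma_k^n(h_{n,k})\to0\quad\text{in }L^2 .$$

The $G^{(k)}$ are orthogonal and, by 2.2.A, nearly flat. This proves (a).

To prove (b), shift $T$, $T^*$ and $G$ by the same constant so that $EG(\eta)=0$. Fix $s\in(p,1)$ and $K$. Write $\eta=\eta'\cup\eta''$, where $\eta'$ is the $s$-thinning of $\eta$. The two parts are independent Poisson samples. Put

$$A=\sum_{k=1}^Ks^{-k}G^{(k)},\qquad\hat A=E[A\mid\eta'].$$

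Since $E\hat A^2=E[A\,P_sA]$,

$$E(A-\hat A)^2\to w:=\sum_{k\le K}(s^{-2k}-s^{-k})v_k .$$

Let $\bar A$ be the value of $A$ on $\eta'\cup\eta'''$, where $\eta'''$ is an independent copy of $\eta''$. The variables $A-\hat A$ and $\bar A-\hat A$ are uncorrelated and, by 2.2.B, nearly flat. So they converge to two independent $N(0,w)$ variables. They are also conditionally independent and identically distributed given $\eta'$. Computing the mean and the second absolute moment of the conditional characteristic function, we get

$$E\big[e^{-\mathrm it(A-\hat A)}\mid\eta'\big]\to e^{-t^2w/2}\quad\text{in }L^2.\tag{2.13}$$

Given $\eta'$ and $\eta''$, draw $\widetilde T$ from $B(\eta')$. Let $\hat L$ be the characteristic function of $L$. Relation (2.5) holds with $s$ in place of $r$, so

$$E\big[e^{\mathrm it\widetilde T}\mid\eta\big]=\hat L(t)e^{\mathrm itG(\eta)}+o_P(1).$$

We evaluate $Ee^{\mathrm it(\widetilde T-A)}$ in two ways. Conditioning on $\eta$ and applying (1.6) to $G-A$, we find the limit

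$$\hat L(t)\exp\Big\{-\frac{t^2}2\Big(\sum_{k\le K}(s^{-k}-1)^2v_k+\sum_{k>K}v_k\Big)\Big\}.$$

Conditioning on $\eta'$ and using (2.13), we find $e^{-t^2w/2}Ee^{\mathrm it(\widetilde T-\hat A)}+o(1)$. Hence

$$Ee^{\mathrm it(\widetilde T-\hat A)}\to\hat L(t)\exp\Big\{\frac{t^2}2\Big(\sum_{k\le K}(s^{-k}-1)v_k-\sum_{k>K}v_k\Big)\Big\}.$$

By the continuity theorem the right side is a characteristic function. Let $s\downarrow p$ and then $K\to\infty$. The modulus stays at most 1, and $\hat L\ne0$ near the origin, so $V^*<\infty$. By the continuity theorem again, $\hat L(t)e^{t^2V^*/2}$ is a characteristic function. This is (b).

**2.7** We turn to Theorem 1. Under the hypothesis of part (b), condition (1.2) holds for a large $a$. By Theorem 2 the common limit has all exponential moments. By Theorem 3 it is normal.

For part (a) it is enough to find, in every subsequence, a further subsequence on which the conclusion holds. Shifting $T$ and $T^*$ by suitable constants, we may assume that $\theta_n=0$ and that $T$ has median zero. Let $a_n$ be the smallest $a\ge0$ with $P\{|T|\le a\}\ge1-\alpha/2$.

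Suppose first that $a_n>0$ along the subsequence. Condition (1.1) is invariant under scaling, so we may take $a_n=1$. Then (1.2) holds with $a=1/\kappa$. By Theorem 2, $T$ is tight, and we may assume that it converges in distribution. By (1.1) and part (b), the limit is normal. It has median zero and gives mass at least $\alpha/2$ to $\{|z|\ge1/2\}$, so it is not degenerate. The distribution functions therefore converge uniformly.

Suppose now that $a_n=0$ along the subsequence. For any positive constants $l_n$, the pair $l_nT,\ l_nT^*$ satisfies (1.2) with $a=1$. Hence $l_nT$ is tight. Choose $l_n$ so that $P\{0<l_n|T|<n\}\le1/n$. Then $P\{T\ne0\}\to0$, and the conclusion holds with the point mass at zero.

**2.8** In 1.4.A the law $L$ has variance $V$. Along any subsequence as in Theorem 3,

$$(p^{-1}-1)v_1+(p^{-2}-1)(V-v_1)\le V^*\le V.$$

Thus $v_1/V\ge(1-2p^2)/(1-p)$, which equals $4-e-2/e$ for $p=1-e^{-1}$.

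The sufficiency in 1.4.B follows from the central limit theorem for sampling without replacement [16], applied conditionally. Indeed, Lindeberg's condition gives $\max_i|h_n(X_i)|\to0$ and $\sum_ih_n(X_i)^2\to V$ in probability.

For the necessity, Theorem 1 shows that $L=N(0,(p^{-1}-1)V)$. By (1.5), all subsequential limits satisfy $v_k=0$ for $k\ge2$. This gives the expansion of $T_n$ with $h_n=h_{n,1}$. Lindeberg's condition follows from Feller's theorem.

Now let $(Z^*,Z,Z')$ be a subsequential limit in distribution of $T_n^*-\theta_n$, of $\sum^*h_n(X_i)$, and of the sum of $h_n$ over the remaining observations. All three have mean zero, $EZ^2=pV$, and $Z'$ is independent of $(Z^*,Z)$. Also $Z^*-(Z+Z')$ has law $L$ and is independent of $Z+Z'$. Hence

$$E(Z^*)^2=V/p,\qquad EZ^*Z=EZ^*(Z+Z')=V.$$

So $E(Z^*-Z/p)^2=0$, which is the expansion of $T_n^*$.

In 1.4.C, by Theorem 1 and formula (2.10) of [9], the series converges in distribution together with its second moment. Its square is therefore uniformly integrable. By the remark after Theorem 3, its $k$th term differs from $\sigma_k^n(h_{n,k})$ by $o(1)$ in $L^2$. Thus the multiple Wiener integral $I_k(h_k)/k!$, which is the limit of that term, is normal. A nonzero multiple Wiener integral of order $k\ge2$ is never normal [19, Chapter 6]. Hence $h_k=0$.

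## APPENDIX

**0.1** We verify 2.1.A. Sums are clear, and products reduce to squares. Let $F$ be tame and $g$ smooth. For $1\le|I|\le3$ and $s\in[0,1]^I$, put

$$f(s)=\sum_{J\subset I}(-1)^{|J|}D_JF\prod_{j\in J}s_j.$$

This is a convex combination of the values $F(\xi\setminus J)$, $J\subset I$. Up to sign, $D_Ig(F)$ is the integral over the cube of the mixed derivative $\partial_Ig(f)$. By the chain rule,

$$|D_Ig(F)|\le C\sum|D_{J_1}F|\cdots|D_{J_l}F|,$$

where $l\le3$ and the nonempty sets $J_1,\dots,J_l$ have union $I$. The number of terms is bounded. Squaring and summing over $I$ gives a bound of the form

$$C'\sum_{l\le3}\big(|DF|^2+|D^2F|^2+|D^3F|^2\big)^l.$$

**0.2** Let $v_1,\dots,v_K\ge0$ be given. Let $\nu$ be uniform on $[0,1]$, and let $\phi_j(x)=\sqrt2\cos\pi jx$. For a sample of size $n$, possibly with ties, let $\hat p$ be the number of distinct values divided by $n$. Let $A_j$ be $\sqrt n$ times the average of $\phi_j$ over the distinct values. With $H_k$ the monic Hermite polynomials, put

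$$Q(z,w)=\sum_{k=1}^K(v_k/k!)^{1/2}w^{k/2}H_k(z/\sqrt w),\qquad T_{n,d}=d^{-1/2}\sum_{j=1}^dQ(A_j,1/\hat p).$$

Take $p=1-e^{-1}$ and $\gamma^2=p^{-1}-1$. Compute the $A_j$ on the original sample and on two conditionally independent bootstrap samples. By the central limit theorem and [16], for fixed $d$ these converge jointly to

$$Z_j,\qquad Z_j+\gamma Z_j',\qquad Z_j+\gamma Z_j'',$$

where all the $Z$'s are independent standard normal variables. We have $EQ(z+\gamma Z_j',1/p)=Q(z,1)$. Hence the variables

$$Q(Z_j,1),\qquad Q(Z_j+\gamma Z_j',1/p)-Q(Z_j,1),\qquad Q(Z_j+\gamma Z_j'',1/p)-Q(Z_j,1)$$

are centered and uncorrelated, with variances $V$, $V^*$, $V^*$. Also, by Newton's identities,

$$H_k(A_j)-k!\,n^{-k/2}\sigma_k^n(\phi_j^{\otimes k})\to0\quad\text{in }L^2$$

on the original sample. So the Hoeffding components of $T_{n,d}$ have limiting variances $v_k$, and $ET_{n,d}^2\to V$.

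Let $d_n\to\infty$ slowly enough and put $T_n=T_{n,d_n}$. Then these moment limits persist, and $T_n$ and the two bootstrap differences converge to independent normal variables with variances $V,V^*,V^*$. As in (2.13), the conditional distribution of $T_n^*-T_n$ converges in probability to $N(0,V^*)$.

For $v_1=4-e-2/e$ and $v_2=1-v_1$ we get $V^*=V=1$. The bootstrap is then consistent, and equality holds in 1.4.A.

**0.3** Let $\nu$ again be uniform on $[0,1]$, and resample by retaining each observation with probability $1/2$. Let $J$ be the number of observations in $[0,1/n]$, and let $J^*$ be the number of these that are retained. Put $T_n=1_{\{J=0\}}$ and $\ell(z)=\frac14e^{-|z|/2}$. Draw $T_n^*$ from the density

$$\ell(z)+(-1)^{J^*}\big(\ell(z-1)-\ell(z)\big),$$

which is nonnegative because $e^{1/2}-1<1$. The conditional expectation of $(-1)^{J^*}$ given the observations is $T_n$. Therefore $T_n^*-T_n$ has conditional density $\ell$ for every sample, while $T_n$ converges to a Bernoulli variable with parameter $e^{-1}$.

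## REFERENCES

[1] Abadie, A. and Imbens, G. W. (2008). On the failure of the bootstrap for matching estimators. *Econometrica* **76** 1537–1557.

[2] Abrevaya, J. and Huang, J. (2005). On the bootstrap of the maximum score estimator. *Econometrica* **73** 1175–1204.

[3] Athreya, K. B. (1987). Bootstrap of the mean in the infinite variance case. *Ann. Statist.* **15** 724–731.

[4] Beran, R. (1997). Diagnosing bootstrap success. *Ann. Inst. Statist. Math.* **49** 1–24.

[5] Bickel, P. J. and Freedman, D. A. (1981). Some asymptotic theory for the bootstrap. *Ann. Statist.* **9** 1196–1217.

[6] Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* **143** 1–40.

[7] Chen, Q. and Fang, Z. (2019). Inference on functionals under first order degeneracy. *J. Econometrics* **210** 459–481.

[8] Dümbgen, L. (1993). On nondifferentiable functions and the bootstrap. *Probab. Theory Related Fields* **95** 125–140.

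[9] Dynkin, E. B. and Mandelbaum, A. (1983). Symmetric statistics, Poisson point processes, and multiple Wiener integrals. *Ann. Statist.* **11** 739–745.

[10] Efron, B. (1979). Bootstrap methods: another look at the jackknife. *Ann. Statist.* **7** 1–26.

[11] Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.* **9** 586–596.

[12] Eldan, R. and Lee, J. R. (2018). Regularization under diffusion and anticoncentration of the information content. *Duke Math. J.* **167** 969–993.

[13] Fang, Z. and Santos, A. (2019). Inference on directionally differentiable functions. *Rev. Econ. Stud.* **86** 377–412.

[14] Giné, E. and Zinn, J. (1989). Necessary conditions for the bootstrap of the mean. *Ann. Statist.* **17** 684–691.

[15] Good, I. J. and Toulmin, G. H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* **43** 45–63.

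[16] Hájek, J. (1960). Limiting distributions in simple random sampling from a finite population. *Publ. Math. Inst. Hungar. Acad. Sci.* **5** 361–374.

[17] Hájek, J. (1970). A characterization of limiting distributions of regular estimates. *Z. Wahrsch. Verw. Gebiete* **14** 323–330.

[18] Hall, P. (1990). Asymptotic properties of the bootstrap for heavy-tailed distributions. *Ann. Probab.* **18** 1342–1360.

[19] Janson, S. (1997). *Gaussian Hilbert Spaces.* Cambridge University Press.

[20] Last, G., Peccati, G. and Schulte, M. (2016). Normal approximation on Poisson spaces: Mehler's formula, second order Poincaré inequalities and stabilization. *Probab. Theory Related Fields* **165** 667–723.

[21] Last, G. and Penrose, M. (2018). *Lectures on the Poisson Process.* Cambridge University Press.

[22] Mammen, E. (1992). Bootstrap, wild bootstrap, and asymptotic normality. *Probab. Theory Related Fields* **93** 439–455.

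[23] Sen, B., Banerjee, M. and Woodroofe, M. (2010). Inconsistency of bootstrap: the Grenander estimator. *Ann. Statist.* **38** 1953–1977.

[24] Wu, C. F. J. (1990). On the asymptotic properties of the jackknife histogram. *Ann. Statist.* **18** 1438–1452.

[25] Wu, L. (2000). A new modified logarithmic Sobolev inequality for Poisson point processes and several applications. *Probab. Theory Related Fields* **118** 427–438.
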